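# The Minimax Rate of Model Fusion from Unauthorized Clients in Federated Learning

Claude

*Autonomous unpublished manuscript*

**Abstract:** In federated learning (FL) with partial participation, all $n$ clients may hear the broadcast and compute, while only $M$ random clients may upload in each round. Li, Chen and Yu proposed FedUMF, which reuses one round of this unauthorized computation, and proved an $O(1/T)$ bound for strongly convex losses with bounded gradients. We determine the best possible guarantee in their protocol. Suppose that each client draws $K$ samples per round and that an upload may use the samples of the last $W$ rounds. Put $n_W=n(1-(1-M/n)^W)$. For condition number $\kappa$ and gradient variance $\sigma^2$, the number of rounds needed for mean squared error $\epsilon$ is
$$\Theta\Big(\Big(\sqrt\kappa+\frac{n+\sqrt{n\kappa}}{M}\Big)\log\frac1\epsilon+\frac{\sigma^2}{\mu^2n_WK\epsilon}\Big).$$
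A new algorithm, FedAMF, attains this bound, and the lower bound covers all randomized algorithms. We also find the exact leading constant: the minimax error after $T$ rounds is $(1+o(1))\sigma^2/(\mu^2n_WKT)$. Both results extend to noise that is bounded only at the optimum.

**Keywords:** federated learning; model fusion; convergence analysis; minimax lower bound

**MSC:** 68W40; 68Q25; 90C15; 90C25

## 1. Introduction

Federated learning trains one model on data that remain with many clients. Uplink capacity is scarce, so FedAvg [2] authorizes only $M$ of the $n$ clients to upload in a round. The other clients could still compute.

Li, Chen and Yu [1] use this capacity in FedUMF. An unselected client stores its local update and merges it into the global model if it is selected in the next round. Their main result (Theorem 1 of [1]) concerns $L$-smooth, $\mu$-strongly convex losses whose stochastic gradients have second moment at most $\sigma^2$. With one local step, it states that
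$$\mathbb E\|\theta_t-\theta^*\|^2\le\frac{t_0}{t}\mathbb E\|\theta_{t_0}-\theta^*\|^2+\frac{2C_0}{t-1}+\frac{C_1}{t},\qquad 2C_0+C_1\ge\frac{\sigma^2}{\mu^2}\Big(1+\frac{9L^2M(n-M)}{n}\Big).\tag{1}$$
This bound has no speedup in $M$ or $n$, and it forgets the initial error only at rate $1/t$. Moreover, a strongly convex function cannot have bounded gradients on all of $\mathbb R^d$ [3].

We ask how much unauthorized computation can help when it is used optimally. A client waits about $n/M$ rounds between uploads, so most of its gradients are stale on arrival. Discarding them wastes samples, while waiting for them slows every model update. Our algorithm FedAMF (Federated Learning with Anchored Model Fusion) avoids both costs. All clients accumulate gradients at a common anchor, and the authorized clients then supply fresh corrections that let the server take one accelerated step per round.

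Our contributions are the following.

1. We replace (1) by an exponentially decaying term plus $O(\sigma^2/(\mu^2n_WKT))$, under weaker assumptions and with the same communication (Theorem 1).
2. We reduce the constant in the noise term to $1+o(1)$ (Theorem 2).
3. We prove matching lower bounds for every $W$, with no logarithmic gap (Theorem 3). In particular, one round of fusion improves the best asymptotic error by exactly the factor $2-M/n$, while unlimited fusion improves it by $n/M$.

Section 2 discusses earlier work, Section 3 gives the model and the algorithm, Section 4 contains the analysis, and Section 5 concludes.

## 2. Related Works

Write $\kappa=L/\mu$. In this section, $\epsilon$ is the error in function value.

A first group of methods uses only the samples of selected clients. SCAFFOLD [4] needs $\tilde O(\kappa+n/M+\sigma^2/(\mu MK\epsilon))$ rounds. Kulunchakov and Mairal [5] obtain the accelerated complexity $O((n+\sqrt{n\kappa})\log\frac1\epsilon+\sigma^2/(\mu\epsilon))$ for noisy finite sums, which corresponds to $M=K=1$.

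The closest results in which all clients compute concern unbiased compression. Uploading with probability $M/n$ is a compressor with variance parameter $n/M-1$. In these terms, Ref. [6] proves $\tilde O((\sqrt\kappa+(n+\sqrt{n\kappa})/M)\log\frac1\epsilon)$ for exact gradients, with a lower bound for linear-span algorithms. For noisy gradients, NEOLITHIC [7] gives $\tilde O(\frac nM\sqrt\kappa\log\frac1\epsilon+\sigma^2/(\mu n\epsilon))$. For $W\ge n/M$, we obtain the optimization term of [6] and the noise term of [7] together. This uses smoothness of the stochastic gradients, which is how Assumption 1 of [1] is written and which [4,5,7] do not require.

Ref. [8] studies time complexity with compression for homogeneous non-convex problems. Refs. [9,10] treat noise controlled by the suboptimality, without client sampling. We know of no earlier result that gives the dependence on $W$.

FedAMF is built from known components:

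- anchored gradient differences [11] and a gradient table [12];
- momentum toward a randomly refreshed anchor [13,14], which ADIANA [15] combines with client memories;
- accelerated dual averaging [16] inside an accelerated proximal loop, anchored at the previous iterate as in RECAPP [17];
- a constant-then-decreasing step size [18].

The main new step is Lemma 2, which controls a single noisy anchor gradient that is reused for many accelerated steps. Theorem 2 adapts the large-batch anchor of streaming SVRG [19]. Our lower bound uses Nesterov's chain [20], split between clients as in [21], with the flat regions and random directions of [22]. It also uses a rare-sample example in the spirit of [9].

## 3. The FedAMF Algorithm

### 3.1. The FL Model and Fusion Depth

Client $i\in[n]$ has a data distribution $\mathcal D_i$, for instance the uniform distribution on its dataset. We identify a sample $z$ with its loss $l(\cdot;z)$. The goal is to minimize
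$$\ell(\theta)=\frac1n\sum_{i=1}^n\ell_i(\theta),\qquad \ell_i(\theta)=\mathbb E_{z\sim\mathcal D_i}l(\theta;z),\qquad\theta\in\mathbb R^d,$$
starting from a given $\theta_0$. We assume $n\ge2$.

In round $t$, the server broadcasts to all clients. Each client draws $K$ fresh independent samples, which it accesses through value and gradient queries. The clients in $S_t$ then upload. The sets $S_t$ are independent uniform $M$-subsets of $[n]$, independent of all samples and random seeds. After $T$ rounds, the server outputs $\hat\theta$.

**Definition 1.** An algorithm has *fusion depth* $W$ if each upload in round $t$ is determined by the random seeds, the sets $S_1,\dots,S_t$, the earlier messages, and the samples drawn by that client in rounds $t-W+1,\dots,t$.

FedAvg and SCAFFOLD have depth 1, and FedUMF has depth 2. The value $W=\infty$ imposes no restriction. Put
$$p=M/n,\qquad q_j=1-(1-p)^j,\qquad n_W=nq_W .$$
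Then $n_1=M$, $n_2=M(2-M/n)$ and $n_\infty=n$.

Our algorithms send one vector per message and evaluate at most two gradients per sample. The lower bound allows arbitrary messages and any number of adaptive queries, provided that this number is bounded independently of $d$.

### 3.2. FedAMF Algorithm Description

The algorithm uses $T$ and the constants $L,\mu,\rho$ of Assumptions 1–3 below. Define
$$w=\min\{\lceil W/2\rceil,\lceil1/p\rceil\},\qquad q=q_w,\qquad\beta=q/4,\qquad R=\lfloor T/(3w)\rfloor,$$
$$\bar\alpha=\min\Big\{\frac q4,\ \frac{w}{4\sqrt\kappa},\ \frac{q\sqrt n}{17\sqrt\kappa},\ \frac{\mu nqKw}{36\rho}\Big\},\qquad\frac1{\alpha_k}=\frac1{\bar\alpha}+\frac{(k-R/2)_+}{8}.\tag{2}$$
The last entry of the minimum is omitted when $\rho=0$. For $0\le s\le w$, let $a_s=\frac{2s}{w(w+1)}$ and $A_s=\sum_{j\le s}a_j$, so that $A_w=1$.

**Algorithm 1: FedAMF**

Initialize $x=u=v=\theta_0$ and $h_i=0$ for all $i$. For $k=0,\dots,R-1$, run the following epoch.

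1. Set $\alpha=\alpha_k$, $\eta=\alpha^2/\mu$ and $y=\alpha v+\beta u+(1-\alpha-\beta)x$.
2. *Fusion phase (rounds $1,\dots,2w-1$ of the epoch).* The server broadcasts $x$. During rounds $1,\dots,w$, every client forms the mean $g_i$ of $Kw$ sample gradients at $x$. In rounds $w,\dots,2w-1$, the authorized clients upload $g_i$. With $U$ the set of these clients, the server sets
$$g=\frac1n\sum_{i=1}^nh_i+\frac1{nq}\sum_{i\in U}(g_i-h_i).$$
3. *Correction phase (the next $w$ rounds).* Set $c_0=r_0=y$. For $s=1,\dots,w$:
   - The server broadcasts $b_s=(A_{s-1}c_{s-1}+a_sr_{s-1})/A_s$.
   - Each authorized client uploads the mean of $\nabla l(b_s;z)-\nabla l(x;z)$ over its $K$ fresh samples.
   - The server lets $G_s$ be $g$ plus the mean of these $M$ uploads, and sets
$$r_s=y-\frac{2\eta}{1+A_s}\sum_{j\le s}a_jG_j,\qquad c_s=\frac{A_{s-1}c_{s-1}+a_sr_s}{A_s}.$$
4. *Server update.* With $G=\sum_sa_sG_s$ and $\bar b=\sum_sa_sb_s$, set
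$$x^+=c_w,\qquad v^+=\frac{v+\alpha\bar b-\alpha G/\mu}{1+\alpha}.$$
Set $h_i^+=g_i$ for $i\in U$, and $h_i^+=h_i$ otherwise. Using an independent coin, set $u^+=x$ with probability $\beta+\alpha/2$, and $u^+=u$ otherwise. The next epoch starts from $(x^+,u^+,v^+,h^+)$.

Output the final $x$ as $\hat\theta$.

Since $2w-1\le W$, FedAMF has fusion depth $W$.

## 4. Analysis of Convergence

### 4.1. Strongly Convex Loss Function

Let $\theta^*$ minimize $\ell$, and put $f=\ell-\ell(\theta^*)$. Let $V_i(\theta)=\mathbb E_{z\sim\mathcal D_i}\|\nabla l(\theta;z)-\nabla\ell_i(\theta)\|^2$ and $V=\frac1n\sum_iV_i$.

**Assumption 1.** *Every sample loss $l(\cdot;z)$ is convex and has an $L$-Lipschitz gradient.*

**Assumption 2.** *The average $\ell$ is $\mu$-strongly convex.*

**Assumption 3.** *For some $\sigma\ge0$ and $\rho\in[0,4L]$, we have $V(\theta)\le\sigma^2+\rho f(\theta)$ for all $\theta$.*

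The three assumptions of [1], which are written for stochastic gradients, imply these with $\rho=0$.

Let $D(a,b)=\ell(a)-\ell(b)-\langle\nabla\ell(b),a-b\rangle$ and $D_{\min}(a,b)=\min\{D(a,b),D(b,a)\}$. The Bregman divergence of a convex $L$-smooth function is at least $1/(2L)$ times the squared difference of its gradients [20, Theorem 2.1.5]. Averaging over samples gives
$$\frac1n\sum_i\mathbb E_{z\sim\mathcal D_i}\|\nabla l(a;z)-\nabla l(b;z)\|^2\le2LD_{\min}(a,b),\tag{3}$$
and consequently
$$V(a)\le2V(b)+4LD_{\min}(a,b).\tag{4}$$
Thus, Assumption 3 holds with $\sigma^2=2V(\theta^*)$ and $\rho=4L$ whenever $V(\theta^*)$ is finite.

Put $\zeta^2=\frac1n\sum_i\|\nabla\ell_i(\theta^*)\|^2$. We measure the initial error by any $\Delta>0$ satisfying the first relation below, and define a time scale $\tau$:
$$\Delta\ge f(\theta_0)+\frac{\zeta^2}{L+n\mu},\qquad\tau=\sqrt\kappa+\frac nM+\frac{\sqrt{n\kappa}}M+\frac{\rho}{\mu n_WK}.\tag{5}$$

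Theorem 1 rests on three lemmas. In Lemmas 2 and 3, Assumptions 1–3 hold and expectations are conditional on the history before the epoch.

**Lemma 1.** *Let $U$ be the union of $j$ of the sets $S_t$. Let $X_1,\dots,X_n$ be independent random vectors, independent of $U$. Then $Y=\frac1{nq_j}\sum_{i\in U}X_i$ satisfies*
$$\mathbb EY=\frac1n\sum_i\mathbb EX_i,\qquad\mathbb E\|Y-\mathbb EY\|^2\le\frac1{n^2q_j}\sum_i\mathbb E\|X_i\|^2 .$$

**Proof.** Each client lies in $U$ with probability $q_j$, which gives the mean. Two given clients both miss a round with probability $\frac{(n-M)(n-M-1)}{n(n-1)}\le(1-p)^2$. Hence their membership indicators have a common covariance $\gamma\in[-q_j^2,0]$. The variance of $\sum_{i\in U}X_i$ equals
$$q_j\sum_i\mathbb E\|X_i\|^2-(q_j^2+\gamma)\sum_i\|\mathbb EX_i\|^2+\gamma\Big\|\sum_i\mathbb EX_i\Big\|^2,$$
and the last two terms are nonpositive. □

Let $e=g-\nabla\ell(x)$ be the error of the fused gradient. Lemma 1 gives $\mathbb Ee=0$. Put $\bar D(\theta)=\sum_sa_sD(\theta,b_s)$. From (2) and $nq\le Mw$, we have
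$$\eta\le\frac{w^2}{16L},\qquad\eta\le\frac{nq^2}{288L}\le\frac{Mw}{32L}.\tag{6}$$
The next lemma shows that an epoch acts like one stochastic gradient step of size $\eta$, although $\eta$ may be far larger than $1/L$.

**Lemma 2.** *For every $\theta$ determined before the epoch,*
$$\mathbb Ef(x^+)\le f(\theta)+\mathbb E\Big[\langle G,y-\theta\rangle-\frac\eta2\|G\|^2-\bar D(\theta)+\frac14\bar D(x)+\eta\|e\|^2\Big].$$

**Proof.** Let $F=\ell+\langle e,\cdot\rangle$ and $\xi_s=G_s-\nabla F(b_s)$. Condition on the history before correction round $s$, which includes $e$. By Lemma 1 with $j=1$ and (3), $\xi_s$ has mean zero and second moment at most $2LD(x,b_s)/M$.

Define
$$Q(\theta)=\frac{\|\theta-y\|^2}{4\eta},\qquad m_s(\theta)=\sum_{j\le s}a_j\big[F(b_j)+\langle G_j,\theta-b_j\rangle\big],\qquad\psi_s=m_s+(1+A_s)Q .$$
Then $r_s$ minimizes $\psi_s$. Write $d_s=r_s-r_{s-1}$. Strong convexity of $\psi_{s-1}$ gives
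$$\psi_s(r_s)\ge\psi_{s-1}(r_{s-1})+\frac{\|d_s\|^2}{4\eta}+a_s\big[F(b_s)+\langle G_s,r_s-b_s\rangle+Q(r_s)\big].$$
We have $c_s-b_s=a_sd_s/A_s$, and $La_s^2/(2A_s)\le2L/w^2\le1/(8\eta)$ by (6). Smoothness of $F$ at $b_s$ and convexity of $F$ and $Q$ therefore give
$$A_s(F+Q)(c_s)\le A_{s-1}(F+Q)(c_{s-1})+\frac{\|d_s\|^2}{8\eta}+a_s\big[F(b_s)+\langle\nabla F(b_s),r_s-b_s\rangle+Q(r_s)\big].$$
Let $E_s=A_s(F+Q)(c_s)-\psi_s(r_s)$, so that $E_0=0$. Subtracting the two inequalities and using Young's inequality, we get
$$E_s-E_{s-1}\le-a_s\langle\xi_s,r_s-b_s\rangle-\frac{\|d_s\|^2}{8\eta}\le-a_s\langle\xi_s,r_{s-1}-b_s\rangle+2\eta a_s^2\|\xi_s\|^2 .$$
The last inner product has mean zero. Since $a_s\le2/w$, summation and (6) yield
$$\mathbb EE_w\le\frac{8\eta L}{Mw}\mathbb E\bar D(x)\le\frac14\mathbb E\bar D(x).\tag{7}$$

The two parts of $E_w$ satisfy
$$(F+Q)(x^+)\ge\ell(x^+)+\langle e,y\rangle-\eta\|e\|^2,\qquad\psi_w(r_w)=m_w(\theta)+\langle G,y-\theta\rangle-\frac\eta2\|G\|^2 .$$
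The first follows from Young's inequality for $\langle e,x^+-y\rangle$, and the second from minimizing a quadratic. Both $y$ and $\theta$ are fixed before the epoch. Hence $\mathbb E\langle e,y\rangle=0$ and $\mathbb Em_w(\theta)=\ell(\theta)-\mathbb E\bar D(\theta)$. Substitution into (7) proves the lemma. □

Let $H(\theta)=\frac1n\sum_i\|\nabla\ell_i(\theta)-h_i\|^2$ and $Z=\frac\mu2\|v-\theta^*\|^2$. Define
$$\Psi_\alpha=f(x)+f(u)+(1+\alpha)Z+\omega H(u),\qquad\omega=\frac{8\alpha^2}{\mu nq^2},\qquad B=\frac{9\sigma^2}{\mu nqKw}.$$
A superscript $+$ denotes the value after the epoch.

**Lemma 3.** *An epoch with parameter $\alpha\le\bar\alpha$ satisfies $\mathbb E\Psi_\alpha^+\le(1-\alpha/4)\Psi_\alpha+\alpha^2B$.*

**Proof.** The point $v^+$ minimizes the $(1+\alpha)\mu$-strongly convex function
$$\alpha\langle G,\cdot\rangle+\frac{\alpha\mu}2\|\cdot-\bar b\|^2+\frac\mu2\|\cdot-v\|^2 .$$
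Compare its values at $v^+$ and $\theta^*$, and use $\alpha\langle G,v-v^+\rangle\le\frac\mu2\|v^+-v\|^2+\frac\eta2\|G\|^2$. This gives
$$\alpha\langle G,v-\theta^*\rangle-\frac\eta2\|G\|^2+(1+\alpha)Z^+\le Z+\frac{\alpha\mu}2\|\theta^*-\bar b\|^2\le Z+\alpha\bar D(\theta^*),\tag{8}$$
where the last step uses Assumption 2 and Jensen's inequality.

Put $\Gamma=\frac1n\sum_i\|\nabla\ell_i(x)-\nabla\ell_i(u)\|^2$. Inserting $\nabla\ell_i(b_s)$, applying (3), and averaging with weights $a_s$ gives $\Gamma\le4L(\bar D(x)+\bar D(u))$.

Now average Lemma 2 over $\theta=\theta^*,u,x$ with weights $\alpha,\beta,1-\alpha-\beta$. The average of $y-\theta$ is $\alpha(v-\theta^*)$, and $\frac34-\alpha-\beta\ge\beta$. With (8), we obtain
$$\mathbb E[f(x^+)+(1+\alpha)Z^+]\le(1-\alpha-\beta)f(x)+\beta f(u)+Z-\frac{q\Gamma}{16L}+\eta\mathbb E\|e\|^2 .\tag{9}$$
The coin gives
$$\mathbb Ef(u^+)=(\beta+\alpha/2)f(x)+(1-\beta-\alpha/2)f(u).\tag{10}$$

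Next, let $V_x=V(x)/(Kw)$, and note that $H(x)\le2H(u)+2\Gamma$. By Lemma 1,
$$\mathbb E\|e\|^2\le\frac{H(x)+V_x}{nq}\le\frac{2H(u)+2\Gamma+V_x}{nq}.$$
Each table entry is refreshed with probability $q$, so
$$\mathbb EH^+(u)=(1-q)H(u)+q\Gamma+qV_x,\qquad\mathbb EH^+(x)=(1-q)H(x)+qV_x .$$
The coin selects $x$ with probability at most $q/2$, and $(1+q/2)(1-q)\le1-q/2$. Therefore $\mathbb EH^+(u^+)\le(1-q/2)H(u)+2q\Gamma+qV_x$. Since $\omega=8\eta/(nq^2)$,
$$\omega\mathbb EH^+(u^+)+\eta\mathbb E\|e\|^2\le\Big(1-\frac q4\Big)\omega H(u)+\frac{18\eta}{nq}\Gamma+\frac{9\eta}{nq}V_x .\tag{11}$$

Add (9)–(11). The coefficient of $\Gamma$ is nonpositive by (6). Assumption 3 and (2) give $\frac{9\eta}{nq}V_x\le\alpha^2B+\frac\alpha4f(x)$. The claim follows because $Z\le(1-\alpha/4)(1+\alpha)Z$ and $\alpha\le q$. □

**Theorem 1.** *Under Assumptions 1–3, for all $M,K,W$ and $T\ge1$, FedAMF satisfies*
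$$\frac\mu2\mathbb E\|\hat\theta-\theta^*\|^2\le\mathbb Ef(\hat\theta)\le4\Delta\exp\Big(-\frac{T}{3500\,\tau}\Big)+\frac{14000\,\sigma^2}{\mu n_WKT}.\tag{12}$$

**Proof.** The first inequality is strong convexity. If $R=0$, then $\hat\theta=\theta_0$ and $T<3w\le6\tau$, so the second is immediate. Assume that $R\ge1$, which implies $R\ge T/(6w)$.

Let $P_k$ be the expectation of $\Psi_{\alpha_k}$ after $k$ epochs. Initially, $Z\le f(\theta_0)$ and $H(u)\le2\zeta^2+4Lf(\theta_0)$. By (2),
$$\omega\le\min\Big\{\frac1{2n\mu},\frac1{36L}\Big\}\le\frac1{L+n\mu}.$$
Hence $P_0\le4\Delta$.

The potential $\Psi_\alpha$ is nondecreasing in $\alpha$, and $\alpha_{k+1}\le\alpha_k$. Lemma 3 thus gives $P_{k+1}\le(1-\alpha_k/4)P_k+\alpha_k^2B$. Also, (2) gives $\alpha_{k+1}\ge\alpha_k(1-\alpha_k/8)$. Induction now shows that
$$P_k\le P_0\prod_{j<k}(1-\alpha_j/4)+8\alpha_kB .$$
At least $R/2$ epochs use $\bar\alpha$, and $\alpha_R\le16/R$. Thus,
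$$\mathbb Ef(\hat\theta)\le4\Delta e^{-\bar\alpha R/8}+\frac{128B}R\le4\Delta e^{-\bar\alpha T/(48w)}+\frac{6912\,\sigma^2}{\mu nqKT}.$$

It remains to estimate $q$. Since $pw\le2$, we have $q\ge1-e^{-pw}\ge pw/3$. We also have $q\ge q_W/2$: either $2w\ge W$ and $q_W\le q_{2w}\le2q$, or $pw\ge1$ and $q\ge1/2$. Consequently,
$$\frac w{\bar\alpha}\le\max\Big\{\frac{12n}M,\ 4\sqrt\kappa,\ \frac{51\sqrt{n\kappa}}M,\ \frac{72\rho}{\mu n_WK}\Big\}\le72\tau,$$
and (12) follows. □

**Remark 1.** Compared with (1), the coefficient of $1/T$ gains a factor of order $n_WK$ and loses the term $L^2M(n-M)/n$. It involves only the variance within clients. Heterogeneity and the initial error decay exponentially. For example, take $M=\sqrt n$, $\kappa\ge n$, $W\ge\sqrt n$ and $\rho=0$. Then $\tau=\Theta(\sqrt\kappa)$ and $n_W=\Theta(n)$, as under full participation. This gains $\sqrt n$ over the optimization term of [7], and $\sqrt n$ over the noise term of every depth-1 method (see Theorem 3).

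**Remark 2.** At the depth of FedUMF, smoothness of individual samples is unnecessary. Let $W\le2$ and $\rho=0$, and replace Assumption 1 by convexity and $L$-smoothness of each $\ell_i$. Then $w=1$, and only the bound on $\mathbb E\|\xi_1\|^2$ changes, by an additional $4\sigma^2/(MK)$. This replaces 9 by 17 in $B$, so (12) holds with its last term doubled.

### 4.2. The Exact Leading Constant

Let $\tau_1$ be the value of $\tau$ for $\rho=4L$. Fix $\delta\in(0,1/8]$ and put $T_1=\lfloor\delta T\rfloor$. The following three-stage method has depth $W$. Both of its calls to FedAMF use $\rho=4L$.

1. Run FedAMF for $T_1$ rounds to obtain $\bar\theta$.
2. For $T-2T_1$ rounds, all clients evaluate sample gradients at $\bar\theta$. An authorized client uploads the sum of its unreported gradients from the last $W$ rounds of this stage. Let $N_i$ be the number of rounds whose gradients client $i$ reports, and let $I=\{i:N_i\ge(1-4\delta)q_WT\}$. For $i\in I$, let $\hat g_i$ be the mean of its reported gradients.
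3. Each client $i\in I$ replaces its losses by $l(\theta;z)+\langle\hat g_i-\nabla l(\bar\theta;z),\theta\rangle$. The other clients keep theirs. Run FedAMF on this problem from $\bar\theta$ for $T_1$ rounds, and output the result.

**Theorem 2.** *There are universal constants $c,C>0$ such that, under Assumptions 1–3 and for $T\ge\tau_1/\delta^5$, this method satisfies*
$$\mathbb E\|\hat\theta-\theta^*\|^2\le(1+C\delta)\frac{\sigma^2}{\mu^2n_WKT}+\frac{C\Delta}\mu e^{-c\delta T/\tau_1}.$$

The proof needs the fact that few clients fall outside $I$.

**Lemma 4.** *If $T\ge\tau_1/\delta^5$, then $\Pr(i\notin I)\le2\delta^3$ for every $i$.*

**Proof.** Number the rounds of stage 2 as $1,\dots,T'$. Then $N_i=\sum_tY_t$, where $Y_t$ indicates that $i$ is authorized in one of the rounds $t,\dots,\min\{t+W-1,T'\}$. Since $q_{\min\{W,j\}}\ge q_Wq_j$ and $1/p\le\delta^5T$,
$$\mathbb EN_i\ge q_W\sum_{j=1}^{T'}q_j\ge q_W(T'-1/p)\ge(1-3\delta)q_WT .$$
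For $j\ge W$, the variables $Y_t$ and $Y_{t+j}$ are independent. For $0\le j<W$,
$$\operatorname{Cov}(Y_t,Y_{t+j})=\Pr(Y_{t+j}=0)\big[(1-p)^j-\Pr(Y_t=0)\big]\le(1-p)^jq_W,$$
because $\Pr(Y_t=0)\ge(1-p)^W$. As $\sum_{j<W}(1-p)^j=q_W/p$, we get $\operatorname{Var}N_i\le2Tq_W^2/p$. Chebyshev's inequality bounds the required probability by $2/(p\delta^2T)\le2\delta^3$. □

**Proof of Theorem 2.** Write $\lesssim$ for inequality up to a universal factor, and put
$$s_T=\frac{\sigma^2}{\mu n_WKT},\qquad\chi=\exp\Big(-\frac{\delta T}{14000\,\tau_1}\Big).$$
The condition on $T$ gives $T_1\ge\delta T/2$, $\chi\lesssim\delta^4$, and $4L/(\mu n_WKT)\le\delta^5$. In either call to FedAMF, the exponential in (12) is at most $\chi^2$. Theorem 1 and Assumption 3 give
$$\mathbb Ef(\bar\theta)\lesssim\Delta\chi+\frac{s_T}\delta,\qquad\frac{\mathbb EV(\bar\theta)}{\mu n_WKT}\le s_T+\delta^5\mathbb Ef(\bar\theta).\tag{13}$$

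Let $e_i=\hat g_i-\nabla\ell_i(\bar\theta)$ for $i\in I$, and $e_i=0$ otherwise. Put $\bar e=\frac1n\sum_ie_i$. Given $\bar\theta$ and the authorization sets, the $e_i$ are independent and centered, with second moments at most $V_i(\bar\theta)/((1-4\delta)q_WKT)$. By (13),
$$X:=\frac{\mathbb E\|\bar e\|^2}\mu\le(1+C\delta)s_T+C\Delta\chi,\qquad\frac1n\sum_i\mathbb E\|e_i\|^2=n\mu X .\tag{14}$$

Mark the quantities of stage 3 with a tilde. Its objective is $\tilde\ell=\ell+\langle\bar e,\cdot\rangle$. Linear terms preserve Assumptions 1 and 2 and leave $D$ unchanged. Since $\nabla\tilde\ell(\theta^*)=\bar e$, strong convexity shows that the minimizer $\tilde\theta$ satisfies
$$\|\tilde\theta-\theta^*\|\le\frac{\|\bar e\|}\mu,\qquad D(\theta^*,\tilde\theta)\le\frac{\|\bar e\|^2}{2\mu}.$$
The initial gap of stage 3 is
$$D(\bar\theta,\tilde\theta)=f(\bar\theta)+\langle\bar e,\bar\theta-\theta^*\rangle+D(\theta^*,\tilde\theta)\le2f(\bar\theta)+\|\bar e\|^2/\mu .$$
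Also, $\nabla\tilde\ell_i(\tilde\theta)=\nabla\ell_i(\theta^*)+[\nabla\ell_i(\tilde\theta)-\nabla\ell_i(\theta^*)]+e_i$. Hence (3) and (14) give $\mathbb E\tilde\zeta^2\le3\zeta^2+3(L+n\mu)X$. We may therefore choose $\tilde\Delta$ with $\mathbb E\tilde\Delta\lesssim\Delta+s_T/\delta$.

By (4), stage 3 satisfies Assumption 3 with $\rho=4L$ and
$$\tilde\sigma^2=2\tilde V(\tilde\theta)\le4\tilde V(\bar\theta)+8LD(\bar\theta,\tilde\theta).$$
Clients in $I$ have no gradient noise at $\bar\theta$, and $I$ is independent of $\bar\theta$. Lemma 4 thus gives $\mathbb E\tilde V(\bar\theta)\le2\delta^3\mathbb EV(\bar\theta)$. Together with (13) and (14), this shows that
$$\frac{\mathbb E\tilde\sigma^2}{\mu n_WKT}\lesssim\delta^3(s_T+\Delta\chi).$$

FedAMF does not need to know $\tilde\sigma$ or $\tilde\Delta$. We can therefore apply Theorem 1 conditionally on the first two stages, obtaining
$$\mu\mathbb E\|\hat\theta-\tilde\theta\|^2\lesssim(\Delta+s_T/\delta)\chi^2+\delta^2(s_T+\Delta\chi)\lesssim\delta^2(s_T+\Delta\chi).$$
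Finally, $\mu\mathbb E\|\hat\theta-\theta^*\|^2\le(1+\delta)X+(1+1/\delta)\mu\mathbb E\|\hat\theta-\tilde\theta\|^2$, and (14) completes the proof. □

### 4.3. Matching Lower Bound

Fix $n,M,K,L,\mu,\sigma,\rho$ and $\Delta$. Define
$$\mathcal R_W(T)=\inf\,\sup\,\mathbb E\|\hat\theta-\theta^*\|^2 .$$
The infimum is over randomized $T$-round algorithms of depth $W$. The supremum is over all dimensions and all problems satisfying Assumptions 1–3 and (5). By translation, we take $\theta_0=0$.

**Theorem 3.** *There are universal constants $c,C>0$ such that, for $\kappa\ge2$ and all $W,T\ge1$,*
$$\mathcal R_W(T)\ge\max\Big\{\frac{c\Delta}\mu e^{-CT/\tau},\ \frac{\sigma^2}{\mu^2n_WKT+5\mu\sigma^2/\Delta}\Big\}.$$

We first treat the cost of communication, which is present even with exact gradients and unlimited depth.

**Lemma 5.** *Let $L>\mu$, let $1\le m\le n/2$ be an integer, and put $\nu=m(L-\mu)/(2n)$. Then*
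$$\mathcal R_W(T)\ge\frac{\Delta}{12\mu}\exp\Big(-2\sqrt{\mu/\nu}\,\big(1+T\min\{1,mp\}\big)\Big).$$

**Proof.** *Construction.* Let $\lambda\in(0,1)$ solve $\nu(1-\lambda)^2=\mu\lambda$. Then
$$\log(1/\lambda)\le\lambda^{-1/2}-\lambda^{1/2}=\sqrt{\mu/\nu}.$$
Put $r^2=\Delta/(6\mu)$ and $a=r\sqrt{1-\lambda^2}$. Take $J>T+1$ and a uniformly random orthonormal family $\phi_1,\dots,\phi_J$ in $\mathbb R^d$. Write $\theta_{[j]}=\langle\phi_j,\theta\rangle$.

For $j<J$, call the constraint $|\theta_{[j]}-\theta_{[j+1]}|\le1/J$ *link $j$*. Let $\mathcal C_1$ consist of the points of the ball $\|\theta\|\le2r$ that satisfy all odd links. Define $\mathcal C_2$ in the same way with the even links. Every client has the deterministic loss
$$\frac\mu2\|\theta\|^2-\frac{\mu a}{1-\lambda}\theta_{[1]} .$$
One group of $m$ clients adds $\frac{L-\mu}2\operatorname{dist}^2(\theta,\mathcal C_1)$ and is said to hold the odd links. A disjoint group of $m$ clients adds the same term with $\mathcal C_2$ and holds the even links. Assumptions 1–3 hold.

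*The minimizer.* Links of equal parity have orthogonal normals. Their intersection is convex and contains $0$, so projection onto it does not increase the norm. Hence, inside the ball,
$$\ell(\theta)=\frac\mu2\|\theta\|^2-\frac{\mu a}{1-\lambda}\theta_{[1]}+\frac\nu2\sum_{j<J}\Big(|\theta_{[j]}-\theta_{[j+1]}|-\frac1J\Big)_+^2 .$$
Let $\theta^\circ=a\sum_{j\le J}\lambda^{j-1}\phi_j$, which has norm at most $r$. Without the tolerance $1/J$, the choice of $\lambda$ would make every coordinate of $\nabla\ell(\theta^\circ)$ vanish except the $J$th, whose size is at most $\nu a\lambda^{J-1}$. The tolerance changes each of the $J$ coordinates by at most $2\nu/J$. Thus,
$$\mu\|\theta^*-\theta^\circ\|\le\nu a\lambda^{J-1}+2\nu/\sqrt J,\tag{15}$$
which tends to zero as $J\to\infty$, uniformly in $d$ and the $\phi_j$.

It follows that $f(0)\le\frac{\mu a}{1-\lambda}\theta^*_{[1]}\to\mu r^2(1+\lambda)<2\mu r^2$. All clients have the same gradient at $0$, and their gradients at $\theta^*$ have mean zero. Therefore (3) gives
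$$\zeta^2\le\frac1n\sum_i\|\nabla\ell_i(\theta^*)-\nabla\ell_i(0)\|^2\le2Lf(0).$$
So (5) holds for large $J$.

*A truncated run.* Condition on the seeds and on all sets $S_t$. Let $k_1=1$. Put $k_{t+1}=k_t+1$ if $S_t$ contains a holder of link $k_t$, and $k_{t+1}=k_t$ otherwise. Consider a modified run in which the queries of round $t$ are answered with all links $j>k_t$ deleted. If necessary, extend the algorithm arbitrarily to such answers.

Induction on $t$ shows the following for this run.

- During the queries of round $t$, the state of a holder of link $k_t$ depends only on $\phi_1,\dots,\phi_{k_t+1}$.
- During these queries, the state of every other client depends only on $\phi_1,\dots,\phi_{k_t}$.
- After round $t$, all messages so far depend only on $\phi_1,\dots,\phi_{k_{t+1}}$.

Indeed, link $k_t$ is the only retained link involving $\phi_{k_t+1}$, and the counter advances whenever one of its holders uploads. By parity, a client's deleted links involve only directions outside its list above.

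For a query by a client in either group, let $\Pi$ be the projection of the query onto that client's truncated set. Then $\|\Pi\|\le2r$, and $\Pi$ depends only on the listed directions. Given these, each unlisted $\phi_j$ is uniform on the unit sphere of a subspace of dimension at least $d-J$. Markov's inequality gives
$$\Pr\big(|\langle\phi_j,\Pi\rangle|>1/(2J)\big)\le16r^2J^2/(d-J).$$
By a union bound, with probability tending to 1 as $d\to\infty$, every such $\Pi$ satisfies the deleted links of its client. In that event, $\Pi$ is also the projection onto the true, smaller set. All values and gradients then agree, so the two runs coincide.

*The error.* Let $k=k_{T+1}$. The output $\theta'$ of the modified run depends only on $\phi_1,\dots,\phi_k$. Given these, the tail $\theta^{\rm tail}=a\sum_{k<j\le J}\lambda^{j-1}\phi_j$ is symmetric. With probability at least $1/2$, we therefore have $\langle\theta',\theta^{\rm tail}\rangle\le0$, and then
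$$\|\theta'-\theta^\circ\|^2\ge\|\theta^{\rm tail}\|^2=r^2(\lambda^{2k}-\lambda^{2J}).$$
Let $d\to\infty$ and then $J\to\infty$, using (15). The worst-case error is at least $\frac{r^2}2\mathbb E\lambda^{2k}\ge\frac{r^2}2\lambda^{2\mathbb Ek}$. Each round advances the counter with probability at most $\min\{1,mp\}$, which proves the lemma. □

**Proof of Theorem 3.** Call a sample drawn by client $i$ in round $t$ *visible* if $i$ is authorized in one of the rounds $t,\dots,\min\{t+W-1,T\}$. By Definition 1 and induction, the output is determined by the seeds, the authorization sets and the visible samples. The number $N$ of visible samples depends only on these sets, and $\mathbb EN\le n_WKT$.

*The noise term.* Suppose that $\sigma>0$. Give every client the scalar loss $\frac\mu2\theta^2-z\theta$, where $z\sim\mathcal N(\mu b,\sigma^2)$ and $|b|\le b_0=\sqrt{2\Delta/\mu}$. This problem is admissible and has $\theta^*=b$.

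The van Trees inequality [23] states that the Bayes squared error from $N$ independent observations is at least $1/(N\mathcal I+\mathcal I_0)$. Here $\mathcal I$ is the Fisher information of one observation, and $\mathcal I_0$ is that of a smooth prior vanishing at the ends of its interval. In our case, $\mathcal I=\mu^2/\sigma^2$. The prior proportional to $\cos^2(\pi b/(2b_0))$ has $\mathcal I_0=\pi^2/b_0^2\le5\mu/\Delta$. Condition on the seeds and the authorization sets, and then apply Jensen's inequality to $N$. This gives the second bound.

For the first bound, it suffices to prove $\mathcal R_W(T)\ge c(\Delta/\mu)e^{-CT/\tau'}$ for each of the four summands $\tau'$ of $\tau$, since the largest is at least $\tau/4$.

*The summand $\sqrt\kappa$.* Apply Lemma 5 with $m=\lfloor n/2\rfloor$. Then $\nu\ge L/12$, so $\sqrt{\mu/\nu}\le\sqrt{12/\kappa}\le\sqrt6$.

*The summand $n/M$.* If $p>1/2$, then $n/M\le2\sqrt\kappa$, and the previous case suffices. Otherwise, give client 1 the loss $\frac\mu2\theta^2-n\mu b\theta$ and all others the loss $\frac\mu2\theta^2$, where $b=\pm\sqrt{\Delta/(2\mu)}$. Then $\theta^*=b$ and $\zeta^2=(n-1)\mu^2b^2$, so (5) holds. Client 1 is never authorized with probability $(1-p)^T\ge e^{-2pT}$. In that event, the output does not depend on the sign of $b$, and its squared error averaged over the two signs is at least $b^2$.

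*The summand $\sqrt{n\kappa}/M$.* If $\kappa<n$, this summand is at most $n/M$. Otherwise, apply Lemma 5 with $m=1$. Then $\sqrt{\mu/\nu}\le2\sqrt{n/\kappa}\le2$, so the exponent has size at most $4+4MT/\sqrt{n\kappa}$.

*The summand $\rho/(\mu n_WK)$.* If $\rho<8\mu$, this summand is at most $8\sqrt\kappa$. Otherwise, let each sample loss be $\frac\rho8(\theta-b)^2$ with probability $4\mu/\rho\le1/2$, and zero otherwise, where $b=\pm b_0$. Then $\ell(\theta)=\frac\mu2(\theta-b)^2$, $V\le\rho f$ and $\zeta=0$. The losses are $L$-smooth because $\rho\le4L$. By Jensen's inequality, all visible losses are zero with probability
$$\mathbb E(1-4\mu/\rho)^N\ge\exp(-8\mu n_WKT/\rho).$$
In that event, the squared error averaged over the two signs is at least $b_0^2$. □

Theorems 1 and 3 determine the round complexity. Theorems 2 and 3, with $T\to\infty$ and then $\delta\to0$, determine the leading constant.

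**Corollary 1.** *Let $\kappa\ge2$ and $\epsilon\le c'\Delta/\mu$, where $c'>0$ is a small universal constant. The least $T$ with $\mathcal R_W(T)\le\epsilon$ is*
$$\Theta\Big(\tau\log\frac{\Delta}{\mu\epsilon}+\frac{\sigma^2}{\mu^2n_WK\epsilon}\Big),$$
*with universal implied constants. Moreover,*
$$\lim_{T\to\infty}T\,\mathcal R_W(T)=\frac{\sigma^2}{\mu^2Kn\big(1-(1-M/n)^W\big)} .$$

**Remark 3.** Theorem 3 with $W=2$ applies to FedUMF itself. No choice of its step sizes or fusion coefficient can bring its worst-case error asymptotically below $\sigma^2/(\mu^2KM(2-M/n)T)$. A speedup proportional to $n$ requires depth of order $n/M$, and FedAMF shows that this depth suffices.

## 5. Conclusions

We have determined the minimax rate of strongly convex FL in the protocol of [1], for every fusion depth, together with its exact leading constant. With bounded variance, unauthorized computation raises the effective number of sampling clients from $M$ to $n_W$ and leaves the optimization term unchanged. FedAMF attains both terms with no additional uploads.

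The numerical constants in Theorem 1 are not optimized. The lower bound allows arbitrarily high dimension and assumes sampling access to the data, so it does not exclude faster methods in low dimension or methods that sweep small finite datasets. The non-convex case is not treated here.
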